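# Shared Coverage in Hierarchical Federated Learning: Cloud-Round Complexity on Every Network and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multi-point wireless networks allow one client to train with several edge servers (ESs). Experiments show that this accelerates hierarchical federated learning (HFL), but existing analyses do not say how large the gain can be or which links produce it. We answer both questions for the gain due to shared coverage, where several ESs train on the same clients without relaying through them. To every coverage pattern we attach a number $\rho\in[0,1]$, computable by semidefinite programming. For smooth convex losses, arbitrary non-IID data, and $G$ edge rounds per cloud round, the minimax number of cloud rounds for ill-conditioned, high-accuracy training is $(\rho+1/G)T_0$. Here $T_0$ is the optimal count without overlap. The bounds match up to the logarithm of the largest number of links at a client. The lower bound allows randomization, messages of any length, and any dimension-independent amount of local training. We also prove a law with no logarithmic gap: if no ES covers more than half of the data, the largest gain obtainable with $r$ links per client is $\Theta(\sqrt r)$. Quadratic hard instances provably cannot give our general lower bound, so we build the instances from products of orthogonal projections.

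**Index Terms—** Federated learning (FL); hierarchical FL; multi-connectivity; communication complexity; lower bounds.

## I. Introduction

Federated learning (FL) trains a model on data that stay on wireless devices [1]. In a large network, training is usually organized in three layers. Clients exchange models with nearby edge servers (ESs), and a cloud server (CS) periodically synchronizes the ESs [2]. Traditional hierarchical FL (HFL) assigns each client to one ES. If the ESs hold unrelated data, edge training cannot reduce the worst-case number of cloud rounds below that of centralized accelerated gradient descent [6].

Coordinated multi-point (CoMP) networks remove the single-association constraint. Liu et al. [3] exploit this in hybrid HFL (HHFL), which extends earlier multi-server designs [4], [5]. They report gains that increase with the cloud period and saturate as the overlap grows, and they offer two explanations. The first is *shared coverage*: each ES trains on a more representative set of clients. The second is *bridging*: a client carries the model of one ES to another. Their convergence bound does not depend on the coverage pattern, so it measures neither effect. They also leave open how many of the additional links should be kept active.

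We determine the value of shared coverage. Let $\rho^2$ be the worst-case fraction of client-level variance that survives edge aggregation when the aggregation weights are chosen optimally. We show that shared coverage divides the optimal number of cloud rounds by about $\min\{G,1/\rho\}$, where $G$ is the number of edge rounds per cloud round. No similarity between clients is assumed. For comparison, the optimal methods for similar servers [7], [8] would guarantee a gain of only $1/\sqrt\rho$. Our contributions are as follows.

1. We design an accelerated algorithm that attains this gain on every coverage pattern, for both convex and strongly convex losses.
2. We prove a nearly matching lower bound on every coverage pattern. It holds for all protocols without bridging. When $G\le1/\rho$, our algorithm is optimal even among protocols with bridging.
3. We show that a gain of $1/\sigma$ requires $\Omega(\sigma^{-2})$ links per client on average. Under a mild condition on the weights, any network that offers this gain retains it, up to a constant, with only $\lceil\sigma^{-2}\rceil$ links per client.

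Section II describes the model. Section III defines $\rho$ and presents the algorithm. Section IV states the upper and lower bounds, and Section V evaluates them on specific networks. Section VI reviews related work, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Models

### A. The Hierarchical Architecture with Overlap

There are $K$ clients and $N$ ESs. Server $ES_n$ covers a nonempty set $C_n$ of clients, and client $i$ is linked to the nonempty set $S_i=\{n:i\in C_n\}$. Client $i$ holds a fraction $p_i>0$ of the data. We write

$$\alpha_n=\sum_{i\in C_n}p_i,\qquad \bar r=\sum_ip_i|S_i|=\sum_n\alpha_n,\qquad \ell=1+\Big\lceil\log_2\max_i|S_i|\Big\rceil .$$

For equal data sizes, $\bar r$ is the link overhead used in the resource analysis of [3].

The objective is $F=\sum_ip_iF_i$ on $\mathbb R^d$. We make two assumptions.

- *Assumption 1:* Every $F_i$ is $L$-smooth and $\mu$-strongly convex. The value $\mu=0$ is allowed.
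- *Assumption 2:* $F$ attains its minimum $F^\star$ at a point $x^\star$ with $\|x^\star\|\le R$.

The target accuracy satisfies $0<\varepsilon\le LR^2/2$. Accelerated gradient descent reaches it in $O(T_0)$ iterations [9], where

$$T_0=\sqrt{L/\mu}\,\ln\!\big(1+\sqrt{\mu R^2/\varepsilon}\big).\tag{1}$$

For $\mu=0$, we read (1) as $\sqrt{LR^2/\varepsilon}$. The constants $c,C>0$ and those hidden in asymptotic notation are universal.

### B. Protocols

A protocol runs for $T$ *cloud rounds*. In each of them, every ES holds a *session* of at most $G$ *edge rounds* with its clients. In an edge round, the ES sends messages to its clients. Each client then evaluates its loss and gradient at adaptively chosen points and replies. After the sessions, the ESs exchange messages with the CS. After round $T$, the CS outputs a model $\hat x$.

Messages may have any length, and all parties share a random seed. The total number of evaluations is limited by an arbitrary budget that does not depend on $d$.

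A protocol is *bridge-free* if sessions in the same cloud round do not influence one another. Formally, each evaluation point in a session is a measurable function of the seed, all evaluations from earlier cloud rounds, and earlier evaluations in that session. Thus a client in several cells trains a separate model for each ES. Every protocol on a network without overlap is bridge-free, whereas the client aggregation step of [3] is not. Some restriction of this kind is needed when $G$ is unlimited, since a connected link graph would otherwise make the CS redundant.

Let $T^\star(G)$ be the least $T$ for which some bridge-free protocol achieves $F(\hat x)-F^\star\le\varepsilon$ with probability at least $1/2$, in every dimension and for all losses satisfying the assumptions. Let $T^\star(\infty)=\min_GT^\star(G)$.

## III. Architecture Design

### A. Motivation and Aggregation Weights

An *aggregation rule* $(q,a)$ consists of a probability vector $q$ on the ESs and, for each $n$, a probability vector $a_n$ supported on $C_n$. Define

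$$\rho(q,a)^2=\max\Big\{\sum_nq_n\Big(\sum_ia_{ni}u_i\Big)^2:\ u\in\mathbb R^K,\ \sum_ip_iu_i=0,\ \sum_ip_iu_i^2\le1\Big\},\qquad \rho=\min_{q,a}\rho(q,a).\tag{2}$$

If $u_i$ is the deviation of client $i$ from the global mean, the objective in (2) is the mean squared deviation of the ESs. The number $\rho$ depends only on the links and the data sizes. In the variables $q_n$ and $q_na_{ni}$, a Schur complement turns (2) into a semidefinite program.

The rule of [3] is $q_n=\sum_{i\in C_n}p_i/|S_i|$ and $a_{ni}=p_i/(q_n|S_i|)$. For this rule, $\rho(q,a)^2$ is the second largest eigenvalue of the stochastic matrix that performs edge aggregation followed by client aggregation. In particular, $\rho\le1$.

The optimal rule may underweight some clients. The following notion corrects this bias. A triple $(q,I,b)$ consists of ES weights $q$, a set $I$ of clients, and a probability vector $b_i$ supported on $S_i$ for each $i\in I$. We call it *$\sigma$-balanced* if

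$$\sum_{i\notin I}p_i\le\sigma^2,\qquad \sum_{i\in I}p_ib_{in}\le28q_n\quad\text{for all }n,\tag{3}$$

$$\sum_{i\in I}p_i\Big(\sum_nb_{in}\omega_n\Big)^2\le\sigma^2\sum_nq_n\omega_n^2\quad\text{whenever }\sum_nq_n\omega_n=0.\tag{4}$$

**Lemma 1.** *Given a rule $(q,a)$, put $p_i'=\sum_nq_na_{ni}$, $I=\{i:p_i'\ge p_i/2\}$, and $b_{in}=q_na_{ni}/p_i'$. Then $(q,I,b)$ is $2\rho(q,a)$-balanced, and (3) holds with $2$ in place of $28$.*

*Proof:* See Appendix A. ∎

### B. Algorithm Design

Fix $\sigma>0$ and a $\sigma$-balanced triple. Let $f_i=F_i-\frac\mu2\|\cdot\|^2$, which is convex and $L$-smooth. The CS keeps two models $x,z$ and a scalar $A$. Initially $x=z=0$ and $A=1/L$.

**Algorithm 1** repeats the following steps.

1. The CS sets
$$B=1+\mu A,\qquad s=\min\Big\{A,\frac{\sqrt{AB/L}}{2\sigma}\Big\},\qquad\theta=\frac s{A+s},\qquad\lambda=\frac Bs,$$
and $y=(1-\theta)x+\theta z$. Note that $\theta\le1/2$.

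2. Through the ESs, the CS collects and then broadcasts
$$g=\sum_{i\in I}p_i\nabla f_i(x)+\sum_{i\notin I}p_i\nabla f_i(y).$$

3. Let $D_i(h)=f_i(x+h)-f_i(x)-\langle\nabla f_i(x),h\rangle$. Each $ES_n$ with $q_n>0$ runs edge rounds on
$$\Phi_n(w)=\langle g,w\rangle+\sum_{i\in I}\frac{p_ib_{in}}{q_n}\,\frac{D_i(2\theta(w-x))}{2\theta}+\frac\mu2\|w\|^2+\frac\lambda2\|w-z\|^2\tag{5}$$
to find a point $w_n$ with
$$\|\nabla\Phi_n(w_n)\|\le\tfrac\lambda2\|w_n-z\|.\tag{6}$$
It uploads $w_n$ and $z_n=w_n-\nabla\Phi_n(w_n)/(\lambda+\mu)$.

4. The CS updates
$$x^+=(1-\theta)x+\theta\sum_nq_nw_n,\qquad z^+=\sum_nq_nz_n,\qquad A^+=A+s.$$

Only clients in $C_n$ contribute to the sum in (5), so one gradient of $\Phi_n$ costs one edge round. Each ES sends three vectors to the CS per iteration.

The gradient correction comes from DANE [10]. The coupling with the snapshot $x$ follows accelerated variance reduction [11], [12], and (6) is a Monteiro–Svaiter criterion [13]. The new ingredient is Lemma 2 below, in which overlap plays the role that independent sampling plays in variance reduction.

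## IV. Performance Analysis

### A. Convergence Analysis

Let $l_i$ be the tangent plane of $f_i$ at $x$ if $i\in I$, and at $y$ otherwise. Define the model of $ES_n$ by

$$m_n(w)=\sum_ip_il_i(w)+\sum_{i\in I}\frac{p_ib_{in}}{q_n}\,\frac{D_i(2\theta(w-x))}{2\theta}+\frac\mu2\|w\|^2 .$$

Up to an additive constant, $\Phi_n=m_n+\frac\lambda2\|\cdot-z\|^2$.

**Lemma 2.** *We have $\sum_nq_nm_n\le F$ everywhere. Moreover, for arbitrary points $w_n$,*

$$F(x^+)\le(1-\theta)F(x)+\theta\sum_nq_nm_n(w_n)+\sigma^2L\theta^2\sum_nq_n\|w_n-z\|^2.\tag{7}$$

*Proof:* See Appendix B. ∎

**Remark 1.** In the usual analysis of acceleration, the last term of (7) has a coefficient of order $L\theta^2$. Shared coverage replaces $L$ by $\sigma^2L$. The proof compares the cloud average with the average $\sum_nb_{in}w_n$ seen by client $i$. This is a weighted form of the client aggregation of [3], but here it appears only in the analysis.

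**Theorem 1.** *With a $\sigma$-balanced triple, Algorithm 1 reaches $F(x)-F^\star\le\varepsilon$ after*

$$O\big(\sigma T_0+\log(LR^2/\varepsilon)\big)$$

*iterations. Each iteration uses two cloud rounds and $O(1+1/\sigma)$ edge rounds.*

*Proof:* See Appendix C. ∎

### B. Lower Bound Analysis

The classical lower bound gives alternate links of a quadratic chain to two servers [6]. With dense overlap, one ES may see both kinds of links and follow the entire chain alone. We therefore let every ES learn a projection of the next useful direction, while preventing it from advancing further.

For $\gamma>0$, a *$\gamma$-screen* consists of a finite-dimensional Euclidean space $H$, a unit vector $v\in H$, orthogonal projections $P_1,\dots,P_N$ on $H$, and vectors $u_1,\dots,u_K\perp v$ such that

$$\sum_ip_iu_i=0,\qquad\sum_ip_i\|u_i\|^2\le1,\tag{8}$$

$$\langle u_i,P_{n_k}\cdots P_{n_1}v\rangle\ge\gamma\quad\text{for all }i,\ k\ge1,\ n_1,\dots,n_k\in S_i.\tag{9}$$

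These conditions force $\gamma\le1$.

**Lemma 3.**

*(a) If $\rho>0$, the network has a $\rho/(8\ell)$-screen.*

*(b) Suppose that vectors $u_i$ satisfy (8), and that unit vectors $\zeta_n$ satisfy $\langle u_i,\zeta_n\rangle=\nu>0$ for all $n$ and $i\in C_n$. Then $\rho\ge\nu$, and the network has a $\nu/2$-screen. If every $\alpha_n<1$, such vectors exist with*

$$\nu=\Big(\sum_n\frac{\alpha_n}{1-\alpha_n}\Big)^{-1/2}.\tag{10}$$

*Proof:* See Appendix D. ∎

The next lemma makes the hard losses exactly constant along small perturbations in hidden directions. It is a form of Meshulam's theorem on the boundedness of successive affine projections [16]. We include a proof of the version we need.

**Lemma 4.** *Let $\mathcal P$ be a finite family of orthogonal projections on a finite-dimensional space, and let $\delta_0>0$. There are $\delta>0$ and a compact convex set $Z\ni0$, contained in the centered ball of radius $\delta_0$, such that $\Pi Z+h\subseteq Z$ whenever $\Pi\in\mathcal P$, $h\in\ker\Pi$, and $\|h\|\le\delta$.*

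*Proof:* See Appendix E. ∎

**Theorem 2.** *If the network has a $\gamma$-screen and $\mu+\varepsilon/R^2\le c\gamma^2L$, then $T^\star(\infty)\ge c\gamma T_0$.*

*Proof:* See Appendix F. ∎

### C. Comparison between Single and Multiple Association

#### 1) Rounds to Achieve Convergence

The preceding bounds give our main result.

**Theorem 3.** *Consider any coverage pattern with $\max_ip_i\le1/2$, and suppose that $\mu+\varepsilon/R^2\le c(\rho/\ell)^2L$. For every $G\in\{1,2,\dots,\infty\}$,*

$$c\Big(\frac\rho\ell+\frac1G\Big)T_0\ \le\ T^\star(G)\ \le\ C\Big[\Big(\rho+\frac1G\Big)T_0+\log\frac{LR^2}\varepsilon\Big].\tag{11}$$

*The lower bound $cT_0/G$ also holds for protocols with bridging.*

*Proof:* For the upper bound, apply Lemma 1 and Theorem 1 with $\sigma=2\rho+1/G$. An iteration needs $O(G)$ edge rounds, which fit into $O(1)$ cloud rounds.

The term $\rho T_0/\ell$ follows from Lemma 3(a) and Theorem 2. For the other term, take any protocol, with or without bridging. Regard each edge round as a cloud round, and give each client its own ES. The result is a bridge-free protocol with at most $TG$ rounds on a network with $\alpha_i=p_i$. There (10) gives $\nu\ge1/\sqrt2$, so Theorem 2 yields $TG\ge cT_0$. ∎

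**Remark 2.** Under the hypothesis of Theorem 3, the additive logarithm is $O(\rho T_0)$ for all sufficiently small $\varepsilon$. The two sides of (11) then differ by $O(\ell)$. This factor is a constant whenever the number of links per client is bounded, regardless of $N$ and $K$.

**Remark 3.** For traditional HFL with all $\alpha_n\le1/2$, (10) gives $T^\star(G)=\Theta(T_0)$ for every $G$. The gain from shared coverage is therefore $\min\{G,1/\rho\}$, up to $O(\ell)$. For $G\le1/\rho$ and small $\varepsilon$, Algorithm 1 is optimal up to a constant among all protocols, in both cloud rounds and edge rounds. Bridging can give more than a constant improvement only for longer cloud periods.

**Remark 4.** Theorem 2 also constrains bridging. Within one cloud round, the state of $ES_n$ and of its clients depends only on the earlier history and on clients at distance at most $2G-1$ from $ES_n$ in the bipartite link graph. An ES covering all these clients could simulate that state alone. Hence Theorem 2, applied to the enlarged coverage, holds for every protocol, including HHFL. We do not claim that this bound is tight.

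#### 2) Resource Consumption

We now turn to the link selection question raised in [3].

**Theorem 4.**

*(a) If every $\alpha_n\le1/2$ and $\mu+\varepsilon/R^2\le cL/\bar r$, then $T^\star(\infty)\ge cT_0/\sqrt{\bar r}$.*

*(b) Let $0<\sigma\le1$. Suppose that a rule has $\rho(q,a)\le\sigma$, and that $q_n\ge p_i$ whenever $q_na_{ni}>0$. Then links can be deactivated so that every client keeps at most $\lceil\sigma^{-2}\rceil$ of them and the remaining network has a $5\sigma$-balanced triple. On that network, Algorithm 1 needs $O(\sigma T_0+\log(LR^2/\varepsilon))$ cloud rounds.*

*Proof:* For (a), (10) gives $\nu\ge(2\bar r)^{-1/2}$, and Theorem 2 applies. For (b), see Appendix G. ∎

**Remark 5.** The two parts match. Let $r$ be an integer with $N\ge56r$, and let all $p_i\le1/N$. Start from complete coverage with $q_n=1/N$ and $a_n=p$, for which $\rho(q,a)=0$. Part (b) with $\sigma=r^{-1/2}$ gives a network with at most $r$ links per client that needs $O(T_0/\sqrt r+\log(LR^2/\varepsilon))$ cloud rounds. Appendix G also shows that $\alpha_n\le28r/N\le1/2$ in this network. Thus the best high-accuracy gain from $r$ links per client is $\Theta(\sqrt r)$.

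## V. Analytical Evaluation

We evaluate the bounds on three kinds of networks. All results in this section are calculations; we report no simulations.

### A. The Three-ES Network

The experiments of [3] use 57 clients and three ESs. Each ES has 14 exclusive clients, each pair shares 4 further clients, and 3 clients reach all the ESs. Assume equal data sizes. In general, $\rho(q,a)^2$ is the largest eigenvalue of the $N\times N$ matrix with entries

$$\sqrt{q_nq_{n'}}\Big(\sum_i a_{ni}a_{n'i}/p_i-1\Big).$$

The weights of [3] give $15/19\approx0.79$. Uniform weights on the ESs and on each $C_n$ give $342/625\approx0.55$. By (10), no rule goes below $32/75\approx0.43$. So the best weights need not preserve each client's total weight. Algorithm 1 can use them while still minimizing the original objective.

### B. Wide-Area Networks

Suppose that two client groups $V_1,V_2$ each hold at least a fraction $\beta$ of the data, and that no ES meets both. Put $\nu=\sqrt{\beta/2}$ and

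$$u_i=\nu\Big(1-\frac{\mathbf 1\{i\in V_j\}}{p(V_j)}\Big)_{j=1,2}.$$

Let $\zeta_n$ be the coordinate vector of a group that $ES_n$ misses. Lemma 3(b) gives a screen with $\gamma=\sqrt{\beta/8}$. When small cells cover a large region, $\beta$ is typically a constant. Shared coverage then gives only a constant gain, however dense the local overlap is.

### C. Quadratic versus General Convex Losses

Quadratics are the hardest instances in the classical settings [6], [9], [23]. With overlap, this is no longer true.

**Proposition 1.** *Let $p_i=1/K$ and $k\le K/2$, and let every set of $k$ clients be the coverage of one ES, with no other ESs. If $\mu+\varepsilon/R^2\le cL/k$, then $T^\star(\infty)=\Omega(T_0/\sqrt k)$. For quadratic losses, $O(1+T_0/k)$ cloud rounds suffice.*

*Proof:* For the lower bound, apply Lemma 3(b) with $u_i=e_i-\mathbf 1/K$ and $\zeta_n=\mathbf 1_{C_n}/\sqrt k$. This gives $\nu=(1-k/K)/\sqrt k$.

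For quadratic losses, step $t$ of accelerated gradient descent acts on its state as $\sum_ip_i\mathcal A_{t,i}$, where the affine map $\mathcal A_{t,i}$ uses only $F_i$. Affine maps commute with averaging. Hence $k$ consecutive steps equal the average of $\mathcal A_{t+k,i_k}\circ\cdots\circ\mathcal A_{t+1,i_1}$ over all sequences $(i_1,\dots,i_k)$. Every sequence lies in some $C_n$, so one cloud round performs $k$ exact steps. ∎

The same linearity underlies the analysis of local SGD on quadratics in [19].

## VI. Related Work

**HFL and multi-ES architectures:** Client–edge–cloud averaging was analyzed in [2]. FedMes [4] and MS-FedAvg [5] use overlapping clients in place of a CS, and HHFL [3] combines the two. These works bound the convergence of particular algorithms. They do not determine the best rate that a coverage pattern permits.

**Round complexity:** Lower bounds for servers with separate objectives appear in [6] and, for networks, in [23]. Under $\delta$-similar Hessians, the optimal dependence is $\sqrt{\delta/\mu}$ [6]–[8]. Applying (2) to gradient differences gives an average similarity $\delta=\rho L$, so this route leads to $\sqrt{\rho L/\mu}$. Theorem 1 improves it to $\rho\sqrt{L/\mu}$ by using the convexity of each shared loss. Recent work treats capped participation under similarity [24] and the role of the oracle under interpolation [25]. The random rotation in Appendix F is a standard technique; see [17].

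**Redundant data:** Lee et al. [20] allocate $n$ random samples to each machine and obtain $\tilde O(1+\sqrt{L/(\mu n)})$ rounds, with a lower bound for a class of first-order methods. Their guarantee relies on the randomness of the allocation. In our setting the coverage is fixed, and the data may depend on it arbitrarily. Haddadpour et al. [21] give upper bounds for nonconvex local SGD with redundant data. Expander placements are also used to tolerate stragglers [22]. We are not aware of an earlier characterization of the round complexity for every fixed placement, or of the square-root law in Theorem 4.

## VII. Conclusion

We showed that one spectral quantity determines how many cloud rounds shared coverage saves, up to a logarithm of the number of links per client. A first-order algorithm attains this saving, and the number of links it requires grows as the square of the gain. The results concern convex losses, exact gradients, and high dimension. We leave open whether the factor $\ell$ can be removed. Our bounds also do not determine the additional gain from bridging when $G$ is much larger than $1/\rho$.

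## Appendix: Proofs

### A. Proof of Lemma 1

Define $\mathcal M:L^2(p)\to L^2(q)$ by $(\mathcal Mu)_n=\sum_i(a_{ni}-p_i)u_i$. This map annihilates constants, so its norm is $\rho(q,a)$. Its adjoint has the same norm and is given by

$$(\mathcal M^*\omega)_i=\frac1{p_i}\sum_nq_n(a_{ni}-p_i)\omega_n .$$

Taking $\omega=\mathbf 1$ gives $\sum_ip_i(p_i'/p_i-1)^2\le\rho(q,a)^2$. Every $i\notin I$ contributes at least $p_i/4$, which proves the first part of (3).

If $\sum_nq_n\omega_n=0$ and $i\in I$, then $\sum_nb_{in}\omega_n=(p_i/p_i')(\mathcal M^*\omega)_i$. Since $p_i/p_i'\le2$, this proves (4). Finally, $p_ib_{in}\le2q_na_{ni}$, and summing over $i\in I$ gives the remaining claim. ∎

### B. Proof of Lemma 2

The function $D_i$ is convex, and $0\le D_i(h)\le\frac L2\|h\|^2$. Since $2\theta\le1$, for $i\in I$ we have

$$l_i(w)+\frac{D_i(2\theta(w-x))}{2\theta}\le l_i(w)+D_i(w-x)=f_i(w).$$

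For $i\notin I$, we have $l_i\le f_i$. Since $\sum_nb_{in}=1$, it follows that $\sum_nq_nm_n\le F$.

Put $\bar w=\sum_nq_nw_n$. For $i\in I$, put $w^i=\sum_nb_{in}w_n$. Then

$$f_i(x^+)=(1-\theta)f_i(x)+\theta l_i(\bar w)+D_i(\theta(\bar w-x)).$$

The vector $\theta(\bar w-x)$ is the midpoint of $2\theta(w^i-x)$ and $2\theta(\bar w-w^i)$. Applying convexity twice gives

$$D_i(\theta(\bar w-x))\le\frac12\sum_nb_{in}D_i(2\theta(w_n-x))+L\theta^2\|\bar w-w^i\|^2 .$$

For $i\notin I$, we use $x^+-y=\theta(\bar w-z)$ and $l_i(x)\le f_i(x)$ to obtain

$$f_i(x^+)\le(1-\theta)f_i(x)+\theta l_i(\bar w)+\tfrac L2\theta^2\|\bar w-z\|^2 .$$

Also, $\|x^+\|^2\le(1-\theta)\|x\|^2+\theta\sum_nq_n\|w_n\|^2$.

Sum the client inequalities with weights $p_i$, and add $\mu/2$ times the last inequality. By (3), and by (4) applied to each coordinate of $w_n-\bar w$, the error terms total at most

$$\sigma^2L\theta^2\Big(\sum_nq_n\|w_n-\bar w\|^2+\|\bar w-z\|^2\Big)=\sigma^2L\theta^2\sum_nq_n\|w_n-z\|^2 .$$

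This proves (7). ∎

### C. Proof of Theorem 1

*Potential.* The function $\Phi_n$ is $(\lambda+\mu)$-strongly convex. Completing the square gives

$$\Phi_n(x^\star)\ge\Phi_n(w_n)-\frac{\|\nabla\Phi_n(w_n)\|^2}{2(\lambda+\mu)}+\frac{\lambda+\mu}2\|x^\star-z_n\|^2 .$$

Together with (6), this yields

$$m_n(w_n)\le m_n(x^\star)+\frac\lambda2\|x^\star-z\|^2-\frac{\lambda+\mu}2\|x^\star-z_n\|^2-\frac{3\lambda}8\|w_n-z\|^2 .$$

Insert this into (7) and multiply by $A^+$. We have $s\lambda=B$ and $s(\lambda+\mu)=B^+$, where $B^+=1+\mu A^+$. The coefficient of $\sum_nq_n\|w_n-z\|^2$ is

$$\frac{\sigma^2Ls^2}{A^+}-\frac{3B}8\le\frac B4-\frac{3B}8<0 .$$

Using $\sum_nq_nm_n(x^\star)\le F^\star$ and the convexity of the squared norm, we obtain

$$A^+\big(F(x^+)-F^\star\big)+\frac{B^+}2\|z^+-x^\star\|^2\le A\big(F(x)-F^\star\big)+\frac B2\|z-x^\star\|^2 .$$

The initial value of this potential is at most $2R^2$. Hence $F(x)-F^\star\le\varepsilon$ once $A\ge2R^2/\varepsilon$.

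*Number of iterations.* An iteration with $s=A$ doubles $A$, so there are $O(\log(LR^2/\varepsilon))$ such iterations before the target is reached. For the others, consider

$$\psi(A)=\int_0^A\frac{dt}{\sqrt{t(1+\mu t)}} .$$

Since $s\le A$, each of them increases $\psi$ by at least $s/(2\sqrt{AB})=1/(4\sigma\sqrt L)$. We have $\psi(A)=2\mu^{-1/2}\operatorname{arsinh}\sqrt{\mu A}$ for $\mu>0$, and $\psi(A)=2\sqrt A$ for $\mu=0$. Therefore $\sqrt L\,\psi(2R^2/\varepsilon)=O(T_0)$, and there are $O(1+\sigma T_0)$ iterations of this kind.

*Number of edge rounds.* By (3), $\Phi_n$ is $M$-smooth with $M=56\theta L+\mu+\lambda$. Since $\mu s\le B$,

$$\frac M\lambda\le2+\frac{56Ls^2}{AB}\le2+\frac{14}{\sigma^2}.$$

We use two published bounds for an $M$-smooth convex function. Nesterov's method, started at distance $D$ from a minimizer, has gap $O(MD^2/j^2)$ after $j$ steps [9]. The method OGM-G, started with gap $\Delta$, has squared gradient norm $O(M\Delta/j^2)$ after $j$ steps [14].

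As in [7], run the two methods in succession from $z$. After $O(\sqrt{M/\lambda})=O(1+1/\sigma)$ gradients, they return $w_n$ with $\|\nabla\Phi_n(w_n)\|\le\frac\lambda3\|z-w_n^\star\|$, where $w_n^\star$ minimizes $\Phi_n$. Strong convexity gives

$$\|z-w_n^\star\|\le\|z-w_n\|+\|\nabla\Phi_n(w_n)\|/\lambda ,$$

and (6) follows. ∎

### D. Proof of Lemma 3

*Part (a), duality.* Let $\mathcal X$ be the set of positive semidefinite $K\times K$ matrices $X$ with $Xp=0$ and $\sum_ip_iX_{ii}\le1$. Let $\mathcal Y$ be the convex hull of the matrices $aa^\top$, where $a$ is a probability vector supported on some $C_n$. Both sets are compact and convex.

Take $Y\in\mathcal Y$ and group its terms by ES. By convexity of the square, $Y\succeq\sum_nq_na_na_n^\top$ for some rule $(q,a)$. Choosing $X=uu^\top$ with $u$ optimal in (2) shows that $\max_{X\in\mathcal X}\langle X,Y\rangle\ge\rho^2$. By the minimax theorem, a single $X\in\mathcal X$ satisfies $\langle X,Y\rangle\ge\rho^2$ for all $Y\in\mathcal Y$.

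Write $X$ as the Gram matrix of vectors $u_i\in\mathbb R^K$. They satisfy (8), and each set $\operatorname{conv}\{u_i:i\in C_n\}$ has distance at least $\rho$ from the origin. Let $\zeta_n$ be the unit vector in the direction of its nearest point. Then

$$\langle u_i,\zeta_n\rangle\ge\rho\quad\text{for all }i\in C_n.\tag{12}$$

*Part (a), isolation.* We use the random densities of the Decay broadcast protocol [15]. Draw $j$ uniformly from $\{0,\dots,\ell-1\}$. Then form a set $\Omega$ by including each ES independently with probability $2^{-j}$.

Let $H$ be the space of $(\mathbb R\oplus\mathbb R^K)$-valued functions of $\Omega$, with the expected inner product. Let $v$ be the constant function $(1,0)$, and identify $u_i$ with the constant function $(0,u_i)$. Put $\xi_n=(1,\zeta_n)/\sqrt2$. At a given $\Omega$, let $P_n$ act as $\xi_n\xi_n^\top$ if $n\in\Omega$, and as the identity otherwise. Then $P_n$ is an orthogonal projection on $H$.

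Fix a nonempty sequence in $S_i$, and let $S$ be the set of its entries. At a given $\Omega$, delete the entries outside $\Omega$. If none remains, the contribution to (9) is zero. If $n_1,\dots,n_h$ remain, the contribution is

$$\frac{\langle u_i,\zeta_{n_h}\rangle}2\prod_{t=1}^{h-1}\frac{1+\langle\zeta_{n_t},\zeta_{n_{t+1}}\rangle}2 .$$

By (12), this is always nonnegative, and it is at least $\rho/2$ when $|S\cap\Omega|=1$.

It remains to show that $\Pr(|S\cap\Omega|=1)\ge1/(4\ell)$. Let $k=|S|$, and condition on $j=\lceil\log_2k\rceil$, an event of probability $1/\ell$. If $k=1$, the conditional probability is $1$. Otherwise, $\eta=k2^{-j}\in(1/2,1]$, and the conditional probability is

$$\eta(1-2^{-j})^{k-1}\ge\eta e^{-\eta}>1/4 .$$

Thus (9) holds with $\gamma=\rho/(8\ell)$.

*Part (b).* For every rule, $\|\sum_ia_{ni}u_i\|\ge\nu$. Applying (2) to each coordinate gives $\rho\ge\nu$.

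Add one coordinate, put $v=(1,0)$, and let $P_n$ project onto the orthogonal complement of $(1,-\zeta_n)$. Then $\|P_nv\|^2=1/2$. For $n\in S_i$, the projection $P_n$ fixes $\nu v+u_i$.

Let $o=P_{n_k}\cdots P_{n_1}v$ with all indices in $S_i$. Then $\langle\nu v+u_i,o\rangle=\nu$ and

$$\langle v,o\rangle=\langle P_{n_k}v,o\rangle\le\|P_{n_k}v\|\,\|P_{n_1}v\|=1/2 .$$

Hence $\langle u_i,o\rangle\ge\nu/2$.

For (10), take $\zeta_n$ to be the $n$-th coordinate vector of $\mathbb R^N$, and set $(u_i)_n=\nu(\mathbf 1\{i\in C_n\}-\alpha_n)/(1-\alpha_n)$. Coordinate $n$ has mean zero and second moment $\nu^2\alpha_n/(1-\alpha_n)$, so (8) holds. ∎

### E. Proof of Lemma 4

Call a point *reachable* if it is obtained from $0$ by finitely many maps $y\mapsto\Pi y+h$ with $\Pi\in\mathcal P$, $h\in\ker\Pi$, and $\|h\|\le1$. It suffices to show that the reachable set is bounded. A small multiple of its closed convex hull is then the required set $Z$.

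Let $V$ be the intersection of the ranges of all $\Pi\in\mathcal P$. Every $\Pi$ preserves $V^\perp$, and all reachable points lie in $V^\perp$. We prove two claims by induction on $|\mathcal P|$:

1. There is $\beta<1$ such that every product containing all members of $\mathcal P$ has norm at most $\beta$ on $V^\perp$.
2. The reachable set is bounded.

Both claims are immediate for one projection. For a larger family, call a sequence *minimal* if it contains all members and its last member $\Pi$ occurs only once. Its product is $\Pi M$, where $M$ contains exactly the other members. Let $V'$ be the intersection of their ranges.

By induction, $M$ belongs to the compact set of maps that fix $V'$ pointwise and map $V'^\perp$ to itself with norm at most some $\beta'<1$. For any map $M$ in this set, $\|\Pi My\|=\|y\|$ forces $y\in V'$ and $\Pi y=y$, so $y\in V$. Compactness and the finiteness of $\mathcal P$ give a uniform bound $\beta<1$ for minimal sequences. Every sequence containing all members begins with a minimal one, which proves claim 1.

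For claim 2, let $b_0$ bound the reachable sets of all proper subfamilies. Cut a sequence of affine maps into minimal segments and a remainder that omits some member. A minimal segment maps $y\in V^\perp$ to a point of norm at most $\beta\|y\|+b_0+1$. The remainder increases the norm by at most $b_0$. Every reachable point therefore has norm at most $b_0+(b_0+1)/(1-\beta)$. ∎

### F. Proof of Theorem 2

**Step 1: Parameters.** Put $\Lambda=L/80$, $\mu'=\max\{\mu,16\varepsilon/R^2\}$, and

$$m=\Big\lfloor\gamma\sqrt{\Lambda/(1200\mu')}\Big\rfloor,\qquad J=\big\lfloor\log_{16}(\mu'R^2/\varepsilon)\big\rfloor .$$

For small enough $c$, the hypothesis gives $m\ge1$ and $\mu\le L/2$. Also $J\ge1$. We have $mJ=\Omega(\gamma T_0)$. If $\mu'=\mu$, this follows from (1). Otherwise, it follows from $T_0\le\sqrt{LR^2/\varepsilon}$. We will show that $mJ$ cloud rounds do not suffice.

Replacing $F_i(x)$ by $b^{-2}F_i(bx)$ preserves $L$, $\mu$, and $\varepsilon/R^2$. We may therefore assume that $R^2=3m$. The definitions then give

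$$\frac{3\mu m}2\le\frac{\Lambda\gamma^2}{800m},\qquad\Delta:=\frac{16^{-J}\Lambda\gamma^2}{200m}\ge2\varepsilon .\tag{13}$$

**Step 2: One block.** In $\mathbb R\oplus H^m\oplus\mathbb R$, let $e=(1,v,\dots,v,\frac12)$. For $1\le k\le m$, let $\Pi_{k,n}$ be the orthogonal projection that keeps everything before the $k$-th copy of $H$, applies $P_n$ to that copy, and sets everything after it to zero. Let

$$\mathcal P_i=\{\Pi_{k,n}:1\le k\le m,\ n\in S_i\}\cup\{0\}.$$

The orbit of $e$ under products from $\mathcal P_i$ consists of $e$, $0$, and points $(1,v,\dots,v,o,0,\dots,0)$. Here $o$ is the image of $v$ under a nonempty product of projections $P_n$ with $n\in S_i$.

Apply Lemma 4 to each $\mathcal P_i$ with $\delta_0=\gamma4^{-J}/(5\sqrt m)$. This gives sets $Z_i$ and a common $\delta>0$. Let $Q_i$ be the sum of $Z_i$ and the closed convex cone generated by the orbit. The set $Q_i$ is closed and convex, and it contains all nonnegative multiples of $e$. It has two further properties.

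First, let $\Pi\in\mathcal P_i$ and $\|w-\Pi w\|\le\delta$. For $w'\in Q_i$, the point $\Pi w'+(w-\Pi w)$ also lies in $Q_i$. Since $\Pi$ is a contraction, it follows that $\operatorname{dist}(w,Q_i)=\operatorname{dist}(\Pi w,\Pi Q_i)$. Applying this to both $w$ and $\Pi w$ gives

$$\operatorname{dist}(w,Q_i)=\operatorname{dist}(\Pi w,Q_i).\tag{14}$$

Second, let $g_i=(-\gamma,u_i,\dots,u_i,2\gamma)$. By (9) and $u_i\perp v$, this vector has nonnegative inner product with every point of the orbit. Thus, for every $w$,

$$-\langle g_i,w\rangle\le\|g_i\|\big(\operatorname{dist}(w,Q_i)+\delta_0\big).$$

By (8), $\sum_ip_ig_i=(-\gamma,0,\dots,0,2\gamma)$ and $\sum_ip_i\|g_i\|^2\le6m$. If $w$ has first coordinate $t$ and last coordinate $t'$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_ip_i\operatorname{dist}^2(w,Q_i)\Big)^{1/2}\ge\frac{\gamma(t-2t')}{\sqrt{6m}}-\delta_0 .\tag{15}$$

**Step 3: A chain of blocks.** Consider the space of vectors

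$$y=(t_0,y_0,t_1,y_1,\dots,y_{J-1},t_J),\qquad t_j\in\mathbb R,\quad y_j\in H^m,$$

and denote its dimension by $d_0$. Block $j$ is $y^{[j]}=(t_j,y_j,t_{j+1})$. Define

$$h_i(y)=\frac\Lambda4\sum_{j=0}^{J-1}\operatorname{dist}^2(y^{[j]},Q_i),\qquad\bar F(y)=\sum_ip_ih_i(y)+\frac\Lambda2(t_0-1)^2+\frac\mu2\|y\|^2 .$$

Each coordinate occurs in at most two blocks. Hence $h_i$ is convex and $\Lambda$-smooth, and $0\le h_i(y)\le\frac\Lambda2\|y\|^2$.

Let $y^\circ$ be the point whose block $j$ is $2^{-j}e$. Then $\|y^\circ\|^2\le3m=R^2$ and $\bar F(y^\circ)=\frac\mu2\|y^\circ\|^2$. Consequently, $\bar F$ has a minimizer of norm at most $R$. We claim that

$$t_J<4^{-J}/2\quad\Longrightarrow\quad\bar F(y)-\min\bar F\ge\Delta .\tag{16}$$

If $t_0<1/2$, then $\bar F(y)\ge\Lambda/8$, while $\bar F(y^\circ)\le\Lambda/800$ by (13). This proves (16) in that case.

Otherwise, there is a first $j<J$ with $t_{j+1}<t_j/4$, and $t_j\ge4^{-j}/2\ge2\cdot4^{-J}$. For block $j$, the right side of (15) is at least $\gamma t_j/(10\sqrt m)$. This block therefore contributes at least $\Lambda\gamma^2t_j^2/(400m)$ to $\sum_ip_ih_i(y)$.

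Change the coordinates after $t_j$ so that block $j+k$ becomes $2^{-k}t_je$ for every $k\ge0$. Earlier blocks and $t_0$ are unchanged, and the distance terms from block $j$ onward vanish. The term $\frac\mu2\|y\|^2$ increases by at most $\frac32\mu mt_j^2$. By (13), $\bar F$ decreases by at least $\Lambda\gamma^2t_j^2/(800m)\ge\Delta$. This proves (16).

**Step 4: The losses.** We next make distant evaluation points uninformative. Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. Put $W(x)=\Lambda(\|x\|^2-R^2)$ and $\beta=\Lambda R^2$. For a convex $\Lambda$-smooth function $h$ with $0\le h\le\frac\Lambda2\|\cdot\|^2$, define

$$\mathcal S[h]=h+\beta\,\chi\big((W-h)/\beta\big).$$

This expression is jointly convex and nondecreasing in $(h,W)$, so $\mathcal S[h]$ is convex. It is at least $h$ everywhere. It equals $h$ when $\|x\|\le R$, and it equals $W-\beta/2$ when $\|x\|\ge2R$.

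Its gradient is $(1-\chi')\nabla h+\chi'\nabla W$. On the ball of radius $2R$, we have $\|\nabla W-\nabla h\|\le6\Lambda R$. Hence $\mathcal S[h]$ is smooth with constant $2\Lambda+(6\Lambda R)^2/\beta=38\Lambda$.

For a linear isometry $U:\mathbb R^{d_0}\to\mathbb R^d$, set

$$F_i(x)=\mathcal S[h_i\circ U^\top](x)+\frac\Lambda2\big(t_0(U^\top x)-1\big)^2+\frac\mu2\|x\|^2 .\tag{17}$$

Since $39\Lambda+\mu\le L$, Assumption 1 holds. Moreover, $F(x)\ge\bar F(U^\top x)$, with equality when $x=Uy$ and $\|y\|\le R$. Thus $F^\star=\min\bar F$, and Assumption 2 holds.

**Step 5: One copy of $H$ per cloud round.** Fix a bridge-free protocol with at most $mJ$ cloud rounds, and draw $U$ uniformly at random. Write a round index as $\tau=jm+k$ with $0\le j<J$ and $1\le k\le m$. Let $\Pi_n^\tau$ keep all coordinates before the $k$-th copy of $H$ in $y_j$, apply $P_n$ to that copy, and set the rest to zero.

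This projection acts as the identity on earlier blocks, as $\Pi_{k,n}$ on block $j$, and as zero on later blocks. By (14), for $i\in C_n$,

$$h_i(y)=h_i(\Pi_n^\tau y)\quad\text{whenever }\|y-\Pi_n^\tau y\|\le\delta .\tag{18}$$

Consider an *ideal run* in which the session of $ES_n$ in round $\tau$ is answered using (17) with $\Pi_n^\tau U^\top$ in place of $U^\top$. These answers depend on $U$ only through $U\Pi_n^\tau$. For $\tau'<\tau$ and any $n'$, the range of $\Pi_{n'}^{\tau'}$ lies in the range of $\Pi_n^\tau$. Since the protocol is bridge-free, every evaluation point $x$ in this session is a function of the seed and $U\Pi_n^\tau$.

Conditioned on these, the restriction of $U$ to $\ker\Pi_n^\tau$ is a uniform isometry into a space of dimension at least $d-d_0$. Therefore the conditional expectation satisfies

$$\mathbb E\,\|(\mathrm{Id}-\Pi_n^\tau)U^\top x\|^2\le\frac{d_0\|x\|^2}{d-d_0}.$$

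Every $\Pi_n^\tau$ annihilates the coordinate $t_J$. The same argument bounds the conditional expectation of $t_J(U^\top\hat x)^2$ by $\|\hat x\|^2/(d-d_0)$.

Neither $\delta$ nor the evaluation budget depends on $d$. By Markov's inequality and a union bound, for large $d$ the ideal run has both of the following properties with probability at least $0.9$:

- Every evaluation point with $\|x\|\le2R$ satisfies $\|(\mathrm{Id}-\Pi_n^\tau)U^\top x\|<\delta$, where $n$ and $\tau$ identify its session.
- If $\|\hat x\|\le2R$, then $|t_J(U^\top\hat x)|<4^{-J}/2$.

On this event, the true and ideal losses agree in a neighborhood of every evaluation point. For $\|x\|\le2R$, this follows from (18). For $\|x\|>2R$, the first term of (17) equals $W-\beta/2$ in both losses. The other two terms always agree. By induction over the evaluations, the true run equals the ideal run.

If $\|\hat x\|\le2R$, then (16) gives $F(\hat x)-F^\star\ge\Delta$. Otherwise,

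$$F(\hat x)\ge\tfrac52\Lambda R^2+\tfrac\mu2R^2\ge F^\star+\Delta .$$

Hence some fixed $U$ makes the protocol incur error at least $\Delta\ge2\varepsilon$ with probability at least $0.9$. We conclude that $T^\star(\infty)>mJ$. ∎

### G. Proof of Theorem 4(b)

We use the theorem of Marcus, Spielman, and Srivastava [18]. Let $v_i$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^\top=\mathrm{Id}$ and $\mathbb E\|v_i\|^2\le\eta$. Then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\eta)^2$ with positive probability. The conclusion also holds when the expected sum is at most $\mathrm{Id}$, since short deterministic vectors can be added to make it equal.

Take $(q,I,b)$ from Lemma 1, and let $k=\lceil\sigma^{-2}\rceil$. Independently for each $i\in I$, let $\hat b_i$ be the empirical distribution of $k$ independent samples from $b_i$. On the ESs with $q_n>0$, define

$$(v_i)_n=\sqrt{p_i/q_n}\,(\hat b_{in}-b_{in}).$$

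The covariance of $\hat b_i$ is at most $\operatorname{diag}(b_i)/k$. Lemma 1 and the hypothesis $q_n\ge p_i$ therefore give

$$\sum_{i\in I}\mathbb E\,v_iv_i^\top\preceq\frac2k\,\mathrm{Id},\qquad\mathbb E\|v_i\|^2\le\frac1k .$$

Some outcome thus has $\|\sum_iv_iv_i^\top\|\le\frac2k(1+2^{-1/2})^2\le6/k$. For this outcome and every $\omega$,

$$\sum_{i\in I}p_i\Big(\sum_n(\hat b_{in}-b_{in})\omega_n\Big)^2\le\frac6k\sum_nq_n\omega_n^2 .\tag{19}$$

By the triangle inequality, $\hat b$ satisfies (4) with parameter $(2+\sqrt6)\sigma\le5\sigma$.

Since $\hat b_{in}$ is a multiple of $1/k$, we have $\hat b_{in}\le2b_{in}+4k(\hat b_{in}-b_{in})^2$. Taking $\omega$ to be a coordinate vector in (19) gives

$$\sum_{i\in I}p_i\hat b_{in}\le4q_n+24q_n=28q_n .$$

The set $I$ is unchanged, so $(q,I,\hat b)$ is $5\sigma$-balanced.

Each client in $I$ keeps the at most $k$ links in the support of $\hat b_i$, and every other client keeps one link. The CS performs the work of any ES left without clients. Theorem 1 now gives the stated number of rounds.

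Finally, every kept link of a client in $I$ has $\hat b_{in}\ge1/k$. The clients of $I$ that remain in $C_n$ therefore have total weight at most $28kq_n$. In Remark 5, $I$ contains all clients, so this proves the load bound stated there. ∎
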